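# A Logarithmic Law for the Worst-Case Overrelaxation Range of the Two-Step Modulus-Based SOR Method with Ω = D

Claude

*Autonomous unpublished manuscript*

**Abstract**

Symmetric modulus-based multisplitting SOR methods are known to solve linear complementarity problems with an $H_+$-matrix when $0<\alpha<1/\rho$. Here $\alpha$ is the relaxation parameter and $\rho$ is the spectral radius of the absolute value of the Jacobi matrix. For arbitrary triangular multisplittings this range cannot be enlarged. We show that it can always be enlarged when both sweeps use the complete triangular parts and the parameter matrix $\Omega$ is the diagonal $D$ of the system matrix. In this setting, the best bound on $\alpha$ valid for all $H_+$-matrices is
$$1+\Big(\frac13+o(1)\Big)(1-\rho)\log_2\frac1{1-\rho}\quad\text{as }\rho\to1,$$
and it is exactly $2/\rho$ for all sufficiently small $\rho$. For every $\alpha>1$ we also construct an $M$-matrix on which the method cycles.

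*Mathematics subject classification:* 65F10, 90C33.

*Key words:* Linear complementarity problem, Modulus-based method, Symmetric overrelaxation, Convergence domain, Counterexample.

## 1. Introduction

For $A\in\mathbb R^{n\times n}$ and $q\in\mathbb R^n$, the linear complementarity problem LCP$(q,A)$ asks for a vector $z$ with
$$z\ge0,\qquad Az+q\ge0,\qquad z^T(Az+q)=0.$$
Bai [2] introduced the modulus-based matrix splitting methods for this problem, and Bai and Zhang [3] gave their multisplitting versions. Zhang combined a forward sweep with a backward sweep, first on one processor [11] and then on several [12]. See [6] for a recent survey.

Let $A$ be an $H_+$-matrix with diagonal part $D$ and Jacobi matrix $J=I-D^{-1}A$, and let $\rho=\rho(|J|)$. Theorem 4.4 of [12] proves that the symmetric modulus-based synchronous multisplitting SOR (SMSMSOR) method converges for $\Omega\ge D$ and $0<\alpha<1/\rho$. This improved the bound $2/(1+\rho)$ of [11]. Further sufficient conditions for two-step methods appear in [5, 13], and for one-step AOR methods in [4]. We know of no result for general $H_+$-matrices that admits $\alpha\ge1/\rho$ in the two-step SOR method with $\Omega=D$. The experiments in [12], however, use $\Omega=D$ and find their best parameters beyond $1/\rho$.

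For linear systems the corresponding question is settled. Alefeld and Varga [1] proved convergence of SSOR on $H$-matrices below $2/(1+\rho)$. Neumaier and Varga [8] found the exact bound, which is $2/(1+\sqrt{2\rho-1})$ for $\rho>1/2$. Both bounds exceed $1$ by an amount of order $1-\rho$.

The modulus-based method behaves differently. If all triangular multisplittings are allowed, then $1/\rho$ is sharp for a simple reason: both sweeps may degenerate to Jacobi steps (Example 5.1). We therefore consider complete sweeps with $\Omega=D$. Let $\alpha_*(\rho)$ be the largest number such that this method converges for all $0<\alpha<\alpha_*(\rho)$ on all $H_+$-matrices with $\rho(|J|)\le\rho$. We prove that
$$1/\rho<\alpha_*(\rho)\le2/\rho\qquad(0<\rho<1),\tag{1.1}$$
$$\alpha_*(\rho)=1+\Big(\frac13+o(1)\Big)(1-\rho)\log_2\frac1{1-\rho}\qquad(\rho\to1),\tag{1.2}$$
$$\alpha_*(\rho)=2/\rho\qquad(0<\rho\le\rho_0),\tag{1.3}$$
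where $\rho_0>0$ is an absolute constant. The main result is (1.2). It says that the known margin $1/\rho-1$ can be enlarged by an unbounded factor, and it determines that factor together with its leading constant.

Section 2 fixes the notation, and Section 3 rewrites the method in two forms. Section 4 contains the convergence theorems and Section 5 the matching counterexamples. Section 6 ends the paper with some remarks.

## 2. Notations and Preliminaries

Inequalities and absolute values of vectors and matrices are entrywise, and $\mathbf 1$ is the vector of ones. A matrix $A$ with positive diagonal is an $H_+$-matrix if and only if $\rho(|J|)<1$. It is an $M$-matrix if, in addition, $J\ge O$. We write $J=L+U$, with $L$ strictly lower and $U$ strictly upper triangular. All constants implied by $O(\cdot)$ are absolute. In particular, they do not depend on $n$.

**Lemma 2.1.** *If $\rho(|J|)<r$, there are a positive diagonal matrix $V$ and a positive row-stochastic matrix $P$ such that $|V^{-1}JV|\le rP$.*

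*Proof.* Choose $a>0$ such that $|J|+a\mathbf 1\mathbf 1^T$ has spectral radius $r$, and put a Perron vector of this matrix on the diagonal of $V$. □

Since $|Vx|=V|x|$, the substitution $x\mapsto Vx$ preserves the form of all iterations below. Whenever $\rho(|J|)<r$, we may therefore assume
$$|J|\le rP.\tag{2.1}$$
Let $\pi>0$ be the probability vector with $\pi^TP=\pi^T$, and put $\|u\|_p=(\sum_i\pi_i|u_i|^p)^{1/p}$ for $p=1,2$. By Jensen's inequality, $|C|\le P$ implies $\|Cu\|_p\le\|u\|_p$.

**Lemma 2.2.** ([2], with $\Omega=D$). *Let $\gamma>0$ and $b=-\gamma D^{-1}q$. The solutions of LCP$(q,A)$ are the vectors $z=(|x|+x)/\gamma$ for which*
$$2x=J(|x|+x)+b.\tag{2.2}$$

For an $H_+$-matrix, (2.1) and the contraction principle show that (2.2) has a unique solution $x_*$. The corresponding solution of the LCP is denoted by $z_*$.

For a bounded sequence $f:\mathbb Z\to\mathbb R$, let $\operatorname{osc}f=\sup f-\inf f$. For a vector sequence $x$ with component sequences $x_i$, let $\operatorname{osc}x=\max_i\operatorname{osc}x_i$. The supremum norm and its operator norm are written $\|\cdot\|_\infty$. If a linear operator $E$ maps constants to constants, then
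$$\operatorname{osc}(Ef)\le\|E\|_\infty\operatorname{osc}f.$$

## 3. The Two-Step Modulus-Based SOR Iteration Method

We count single sweeps by $t$. Put $J_t=L$ for even $t$ and $J_t=U$ for odd $t$.

**Method 3.1.** *Given $x(0)\in\mathbb R^n$, solve*
$$\big((1+\alpha)I-\alpha J_t\big)x(t+1)=\big((1-\alpha)I+\alpha(J-J_t)\big)x(t)+\alpha\big(J|x(t)|+b\big)\tag{3.1}$$
*for $t=0,1,\dots$, and set $z^{(m)}=(|x(2m)|+x(2m))/\gamma$.*

This is the SMSMSOR method of [12] with $\Omega=D$, $L'_k=DL$ and $U''_k=DU$. It is also the two-step SOR method of [11]. We call it *convergent* if $z^{(m)}\to z_*$ for all $q$ and $x(0)$. By [12, Theorem 4.4], it is convergent on $H_+$-matrices whenever $\alpha>0$ and $\alpha\rho(|J|)<1$.

From now on $\alpha>1$, and
$$\varepsilon=\alpha-1,\qquad c=\frac{\alpha-1}{\alpha+1},\qquad h=1-c=\frac2{\alpha+1}.$$
Let $\rho_*(\alpha)$ be the largest $r\le1$ such that Method 3.1 is convergent for every $H_+$-matrix, of any order, with $\rho(|J|)<r$.

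The usual proof bounds the error of each sweep by a nonnegative matrix, which here is
$$\mathcal L_t=I+2\big((1+\alpha)I-\alpha|J_t|\big)^{-1}(\alpha|J|-I).$$
If $\alpha\rho(|J|)\ge1$, a Perron vector $v$ of $|J|$ satisfies $\mathcal L_tv\ge v$ for both sweeps. That proof therefore cannot pass $1/\rho$, and we use two other forms of the iteration.

**The increment form.** Equation (3.1) is equivalent to
$$x(t+1)+cx(t)=\frac{1+c}2\Big(J|x(t)|+Jx(t)+J_t\big(x(t+1)-x(t)\big)+b\Big).\tag{3.2}$$
Write $|x(t)|-|x(t-1)|=S_t(x(t)-x(t-1))$ with $S_t$ diagonal and $|S_t|\le I$. Put $y(t)=(-1)^t(x(t+1)-x(t))$. Subtracting consecutive instances of (3.2) and using $J-J_{t-1}=J_t$ gives
$$y(t)-y(t-1)=h\Big(-\frac\alpha2JS_t\,y(t-1)-y(t-1)+\frac\alpha2J_t\big(y(t)-y(t-1)\big)\Big).\tag{3.3}$$
If $y(t)$ decays geometrically, then $x(t)$ converges, and its limit solves (2.2).

**The sequence form.** As in waveform relaxation [7], we may treat the whole history of a component as one unknown. For $\nu\in\{0,1\}$, let $p_\nu(t)=t+1$ if $t\equiv\nu$, and $p_\nu(t)=t$ otherwise. Congruences are modulo $2$ unless stated otherwise. On bounded scalar sequences define
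$$F_\nu f=\tfrac12(|f|+f\circ p_\nu),\qquad (Hf)(t)=(1+c)\sum_{k\ge0}(-c)^kf(t-k).$$
Then $\operatorname{osc}(F_\nu f)\le\operatorname{osc}f$, the operator $H$ fixes constants, and $\|H-I\|_\infty=\varepsilon$.

Let $\nu(i,j)=0$ for $j<i$ and $\nu(i,j)=1$ for $j>i$. On bounded vector sequences define
$$(\mathcal Gx)_i(t+1)=\sum_{j\ne i}J_{ij}\,(HF_{\nu(i,j)}x_j)(t)+b_i/2.$$

**Lemma 3.1.** *Let $A$ be an $H_+$-matrix. Suppose there are $N\ge1$ and $\kappa<1$ such that $\operatorname{osc}(\mathcal G^Nx)\le\kappa\operatorname{osc}x$ for all $b$ and all bounded $x$. Then Method 3.1 is convergent.*

*Proof.* Let $(x(t))_{t\le0}$ be a bounded solution of (3.2), and extend it by $x(t)=x(0)$ for $t>0$. Summing a geometric series in (3.2) gives $\mathcal Gx=x$ on $t\le0$. Since $(\mathcal Gx)(t)$ depends only on values at times at most $t$, also $\mathcal G^Nx=x$ on $t\le0$. Thus $\operatorname{osc}x\le\kappa\operatorname{osc}x$. Every bounded solution on $t\le0$ is therefore constant, and hence equal to $x_*$.

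Now consider a forward orbit. If it is unbounded, so is its even subsequence. Choose even times $t_k\to\infty$ at which $R_k=\|x(t_k)\|_\infty$ is a new maximum of that subsequence. The sequences $x(t_k+\cdot)/R_k$ are uniformly bounded on $[-t_k,0]$. A subsequence converges pointwise to a bounded solution on $t\le0$ with $b=0$ and with norm $1$ at time $0$. This is impossible, because $x_*=0$ when $b=0$.

So the orbit is bounded. By the same compactness argument, every limit point of $x(2m)$ is the last term of a bounded solution on $t\le0$, and hence equals $x_*$. □

## 4. Convergence Theorems

We begin with explicit bounds, valid for every $\alpha>1$.

**Theorem 4.1.** *For Method 3.1 with $\alpha>1$,*
$$\rho_*(\alpha)\ge\max\left\{\Big(\alpha-\frac{(\alpha-1)^2}{2(\alpha+1)}\Big)^{-1},\ \frac2\alpha\sqrt{\frac{\alpha^2-1}{\alpha^2+3}}\right\}>\frac1\alpha .$$

*Proof.* Write a scalar sequence $f$ as a constant plus $e$, where $\|e\|_\infty=\frac12\operatorname{osc}f$. Up to a constant, $F_\nu f$ equals $g=\frac12(se+e\circ p_\nu)$ for some sequence $s$ with $|s(t)|\le1$. For $t\not\equiv\nu$,
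$$2|g(t)-cg(t-1)|=|(1+s(t)-c)e(t)-cs(t-1)e(t-1)|\le2\|e\|_\infty .$$
Grouping the terms of $Hg$ in pairs gives $|(Hg)(t)|\le\|e\|_\infty/(1-c)$ for such $t$. For $t\equiv\nu$ we use $(Hg)(t)=(1+c)g(t)-c(Hg)(t-1)$. Together these yield
$$\operatorname{osc}(HF_\nu f)\le\Big(1+c+\frac c{1-c}\Big)\operatorname{osc}f=\Big(\alpha-\frac{(\alpha-1)^2}{2(\alpha+1)}\Big)\operatorname{osc}f .$$
The first bound follows from (2.1) and Lemma 3.1 with $N=1$.

For the second bound, put $y=y(t-1)$ and $w=(y(t)-y)/h$. By (2.1), (3.3) and the Cauchy–Schwarz inequality,
$$\|y+w\|_2^2\le\frac{\alpha^2r^2}4(\|y\|_2+h\|w\|_2)^2\le\kappa\big(\|y\|_2^2+(1-h)\|w\|_2^2\big),$$
where
$$\kappa=\frac{\alpha^2r^2}4\Big(1+\frac{h^2}{1-h}\Big)=\frac{\alpha^2r^2}4\cdot\frac{\alpha^2+3}{\alpha^2-1}.$$
If $\kappa<1$, then
$$\|y(t)\|_2^2=(1-h)\|y\|_2^2+h\|y+w\|_2^2-h(1-h)\|w\|_2^2\le(1-h+h\kappa)\|y\|_2^2 ,$$
so $y(t)$ decays geometrically. □

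We turn to $\alpha$ near $1$. The estimate above allows a relative growth of order $\varepsilon$ at each application of $HF_\nu$. We shall show that almost $\log_2(1/\varepsilon)$ consecutive applications allow a total growth of only about $3\varepsilon$. As in the theory of the joint spectral radius [9], we bound all products of a given length.

The two linear branches of $F_\nu$ are $T_\nu^\pm f=\frac12(\pm f+f\circ p_\nu)$. A *word* of length $k\ge0$ is a product
$$W=HT_1HT_2\cdots HT_k,\qquad T_j\in\{T^+_{\nu_j},T^-_{\nu_j}\},\quad\nu_j\in\{0,1\}.$$
We associate with it the product $W_0=T_1\cdots T_k$. In the next two lemmas, $N\ge1$ is an integer such that
$$\eta:=\alpha^N-1\le2^{-N-1}.\tag{4.1}$$
Expanding $H=I+(H-I)$ gives $\|W-W_0\|_\infty\le\eta$ for $k\le N$, and $\|WH-W_0\|_\infty\le\eta$ for $k<N$.

**Lemma 4.1.** *Under (4.1), every word of length $k\le N$ satisfies $\|W\|_\infty\le1+6c+O(\eta^2)$.*

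*Proof.* It suffices to bound $(Wf)(t)$ from above when $f$ takes only the values $\pm1$. The number $(W_0f)(t)$ is then a mean of $2^k$ signs. If it is not $1$, then $(Wf)(t)\le1-2^{1-k}+\eta<1$. So assume $(W_0f)(t)=1$.

Let $\mu_l$ be row $t$ of $T_1\cdots T_l$, and let $f_l=T_{l+1}\cdots T_kf$. Thus $|f_l|\le1$ and $\mu_l\cdot f_l=1$. Put $(\nabla g)(u)=g(u)-g(u-1)$. We have $\|H-I-c\nabla\|_\infty=O(c^2)$, and the terms of $W$ with at least two factors $H-I$ have total norm at most $\alpha^k-1-k\varepsilon\le\eta^2$. Hence
$$(Wf)(t)=1+c\,\Sigma+O(\eta^2),\qquad\Sigma=\sum_{l=0}^{k-1}\mu_l\cdot\nabla f_l .$$
We show that $\Sigma\le6$.

*Case 1: all factors have the plus sign.* The row $\mu_l$ arises from $\mu_{l-1}$ by moving half of the mass at each $u\equiv\nu_l$ to $u+1$. So $\mu_l$ is a probability vector whose support is an interval with left end $t$, and $f_l=1$ on this interval. It follows that
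$$\mu_l\cdot\nabla f_l=\mu_l(t)\big(1-f_l(t-1)\big).$$
Let $a_l=\#\{j\le l:\nu_j\equiv t\}$ and $a'_l=\#\{j>l:\nu_j\not\equiv t\}$. Then $\mu_l(t)=2^{-a_l}$. In passing from $f_j$ to $f_{j-1}$, the quantity $1-f_j(t-1)$ is halved if $\nu_j\not\equiv t$ and is unchanged otherwise. Therefore
$$\Sigma\le2\sum_l2^{-n_l},\qquad n_l=a_l+a_l'.$$
For $l<l'$, each $j\in(l,l']$ is counted in $a_{l'}$ or in $a'_l$, so $n_l+n_{l'}\ge l'-l$. Consequently at most $2i+1$ indices $l$ satisfy $n_l\le i$. This gives
$$\Sigma\le2\sum_{i\ge0}2^{-i-1}\#\{l:n_l\le i\}\le\sum_{i\ge0}(2i+1)2^{-i}=6 .$$

*Case 2: the first factor with a minus sign is $T_m$.* The sequence $f_{m-1}=T_mf_m$ vanishes at every $u\not\equiv\nu_m$. As in Case 1, it equals $1$ on the interval that supports $\mu_{m-1}$. This interval must then be $\{t\}$. Hence $\nu_j\not\equiv t$ for $j<m$, $\nu_m\equiv t$, and
$$f_m(t)=-1,\qquad f_m(t+1)=1.$$
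An operator $T^\pm_\nu$ with $\nu\equiv t$ halves the absolute difference of the values at $t$ and $t+1$. An operator $T_\nu^-$ with $\nu\not\equiv t$ produces the value $0$ at $t$. Neither can produce the displayed values. By induction, for every $j>m$ we have $T_j=T^+_{\nu_j}$ with $\nu_j\not\equiv t$, and
$$f_j(t)=-1,\qquad f_j(t+1)=f_j(t+2)=1.$$

Since $f_{m-1}(t-1)=0$, the terms with $l<m$ are $\mu_l\cdot\nabla f_l=1-f_l(t-1)=2^{l+1-m}$. For $l\ge m$, the row $\mu_l$ has the entries $-\frac12$, $2^{m-l-1}$ and $\frac12-2^{m-l-1}$ at $t$, $t+1$ and $t+2$. So
$$\mu_l\cdot\nabla f_l=\tfrac12\big(1+f_l(t-1)\big)+2^{m-l}\le2^{l-k}+2^{m-l}.$$
Summing gives $\Sigma\le2+1+2=5$. □

The next lemma passes from the linear branches to $F_\nu$ itself. Let $[f]_k$ be the maximum of $\operatorname{osc}(Wf)$ over all words of length at most $k$. This seminorm vanishes on constants and satisfies $[f]_k\ge[f]_0=\operatorname{osc}f$. It is shift invariant, because the unit shift commutes with $H$ and interchanges $T_0^\pm$ with $T_1^\pm$.

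**Lemma 4.2.** *Under (4.1), for $0\le k<N$, $\nu\in\{0,1\}$ and bounded $f$,*
$$[HF_\nu f]_k\le(1+2^N\eta^2)\,[f]_{k+1}.$$

*Proof.* The claim is trivial for constant $f$, so by homogeneity let $\operatorname{osc}f=1$. Fix a word $W$ of length $j\le k$ and two times $t,t'$, and write $\Delta g=g(t)-g(t')$. It suffices to prove
$$\Delta WHF_\nu f\le[f]_{k+1}+2^N\eta^2 ,$$
and we may assume that the left side exceeds $1$.

Expand $W_0$, absorbing each minus sign by interchanging two times. This gives a list of $2^j$ pairs $(u,u')$ such that, for every $g$,
$$\Delta W_0g=2^{-j}\sum_{(u,u')}\big(g(u)-g(u')\big),\qquad|\Delta WHg-\Delta W_0g|\le\eta\operatorname{osc}g.\tag{4.2}$$
For $g=F_\nu f$, each difference in the sum is at most $1$, and their mean exceeds $1-\eta$. So each exceeds $1-2^j\eta$. By the definition of $F_\nu$, every pair in the list satisfies
$$|f(u)|-|f(u')|>1-2^{j+1}\eta\ge1-2^N\eta\ge\tfrac12 .$$
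Since $\operatorname{osc}f=1$, the values $f(u)$ at the first members of the pairs have a common sign $\sigma$. Moreover, $\sigma f>-2^N\eta$ everywhere.

Now write $F_\nu f=T_\nu^\sigma f+g$ with $g=\frac12(|f|-\sigma f)$. Then $0\le g\le2^N\eta$, and $g(u)=0$ at each first member $u$. By (4.2), $\Delta W_0g\le0$, and hence $\Delta WHg\le2^N\eta^2$. Finally, $\Delta WHT^\sigma_\nu f\le[f]_{k+1}$ by definition. □

**Theorem 4.2.** *Let $\Lambda=\log_2(1/\varepsilon)$. For Method 3.1, as $\varepsilon\to0^+$,*
$$\rho_*(1+\varepsilon)\ge1-\frac{3\varepsilon}\Lambda\Big(1+O\Big(\frac{\log\Lambda}\Lambda\Big)\Big).$$

*Proof.* Take $N=\lfloor\Lambda-4\log_2\Lambda\rfloor$. For small $\varepsilon$ we have $\eta\le2\Lambda\varepsilon$ and $2^N\le\varepsilon^{-1}\Lambda^{-4}$. Thus (4.1) holds, and $N2^N\eta^2\le4\varepsilon/\Lambda$. Under (2.1), Lemma 4.2 gives
$$\max_i[(\mathcal Gx)_i]_k\le r(1+2^N\eta^2)\max_i[x_i]_{k+1}\qquad(0\le k<N).$$
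Apply this $N$ times, then use Lemma 4.1 and $6c\le3\varepsilon$. The result is
$$\operatorname{osc}(\mathcal G^Nx)\le r^N\exp\big(3\varepsilon+O(\varepsilon/\Lambda)\big)\operatorname{osc}x .$$
By Lemma 3.1, $\rho_*(1+\varepsilon)\ge\exp\big(-(3\varepsilon+O(\varepsilon/\Lambda))/N\big)$, which implies the assertion. □

For large $\alpha$, the square-root factor in Theorem 4.1 can be removed by means of a nonquadratic Lyapunov function. For $w\in\mathbb R^2$ with Euclidean norm $\|w\|$, define
$$\chi(w)=2w_1w_2/\|w\|^2,\quad\chi(0)=0,\qquad\phi(w)=\big||w_1|-|w_2|\big|.$$

**Lemma 4.3.** *For all $w,\tilde w\in\mathbb R^2$, we have $|w_1-\chi(w)w_2|\le\sqrt2\,\phi(w)$ and*
$$|\chi(w)-\chi(\tilde w)|\,\|w\|^2\le3\phi(w)\|w-\tilde w\|+2\|w-\tilde w\|^2 .$$

*Proof.* The cases involving a zero vector are immediate. Otherwise let $\vartheta$ and $\vartheta+\psi$ be the polar angles of $w$ and $\tilde w$. Then $\chi(w)=\sin2\vartheta$ and $w_1-\chi(w)w_2=w_1\cos2\vartheta$. Also
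$$\chi(\tilde w)-\chi(w)=\cos2\vartheta\sin2\psi-2\sin2\vartheta\sin^2\psi .$$
Both claims follow from $\|w\||\cos2\vartheta|\le\sqrt2\,\phi(w)$ and $\|w\||\sin\psi|\le\|w-\tilde w\|$. □

**Theorem 4.3.** *There is an absolute constant $\alpha_0>2$ such that, for $\alpha\ge\alpha_0$, Method 3.1 is convergent for every $H_+$-matrix with $\rho(|J|)<2/\alpha$.*

*Proof.* Assume $h\le1/6$, and assume (2.1) with $\theta=\alpha r/2<1$. Consider three consecutive vectors $y=y(2m)$, $y'=y(2m+1)$ and $y''=y(2m+2)$. Put $v=y'-y$ and $v'=y''-y'$.

*Step 1: the dissipation.* By (3.3),
$$v_i=h\sum_jP_{ij}(s_{ij}y_j-y_i+k_{ij}v_j),\qquad|s_{ij}|,|k_{ij}|\le\theta .\tag{4.3}$$
The same equation holds for the second sweep, with primes on $v,y,s,k$. The coefficients $k_{ij}$ and $k'_{ij}$ do not depend on $m$. Define
$$d_i=\sum_jP_{ij}(y_i^2+y_j^2-2s_{ij}y_iy_j),$$
define $d'$ likewise from $y'$ and $s'$, and put $\Gamma=\pi^T(d+d')$. The bracket in $d_i$ is at least each of
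$$(s_{ij}y_j-y_i)^2,\qquad(|y_i|-|y_j|)^2,\qquad(1-\theta)(y_i^2+y_j^2).$$
The first of these, together with (4.3), gives $\|v\|_2\le h(\sqrt\Gamma+\|v\|_2)$, and likewise for $v'$. Let $\mathcal E(y)=\sum_{i,j}\pi_iP_{ij}(|y_i|-|y_j|)^2$. Since $\sqrt{\mathcal E(y'')}\le\sqrt{\mathcal E(y)}+2\|y''-y\|_2$, we obtain
$$\|v\|_2+\|v'\|_2=O(h\sqrt\Gamma),\qquad\mathcal E(y)+\mathcal E(y'')=O(\Gamma),\qquad\Gamma\ge2(1-\theta)\|y\|_2^2 .\tag{4.4}$$

*Step 2: equations for the squares.* Let $Z,Z',Z''$ be the entrywise squares of $y,y',y''$, and put $u=Z'-Z$ and $u'=Z''-Z'$. With $\chi_{ij}=\chi(y_i,y_j)$, define
$$C_{ij}=P_{ij}k_{ij}\chi_{ij},\qquad C'_{ij}=P_{ij}k'_{ij}\chi_{ij}.$$
These matrices depend only on $y$, and $|C|,|C'|\le P$. Insert (4.3) into $u_i=2y_iv_i+v_i^2$, and use the identity
$$2y_iv_j=\chi_{ij}u_j+2(y_i-\chi_{ij}y_j)v_j-\chi_{ij}v_j^2 .$$
Do the same for the second sweep, where $y_i'-\chi_{ij}y_j'=(y_i-\chi_{ij}y_j)+v_i-\chi_{ij}v_j$. Lemma 4.3, (4.4) and the Cauchy–Schwarz inequality give
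$$(I-hC)u=h(P-I)Z+e,\qquad(I-hC')u'=h(P-I)Z'+e',\tag{4.5}$$
with $\|e+hd\|_1+\|e'+hd'\|_1=O(h^2\Gamma)$.

Let $R=(2I+h(P-I-C-C'))^{-1}$, so that $\|R\|_1\le1$. Subtracting the equations in (4.5) yields
$$u=R\big((I-hC')(Z''-Z)+e-e'\big).$$
Adding them and multiplying by $\pi^T$ yields
$$\pi^T\big((I-hC')(Z''-Z)+h(C'-C)u\big)=\pi^T(e+e').$$
Define
$$\lambda(y)^T=\pi^T\big(I+h(C'-C)R\big)(I-hC').$$
Eliminating $u$ and using $\|e-e'\|_1=O(h\Gamma)$, we find
$$\lambda(y)^T(Z''-Z)=-h\Gamma+O(h^2\Gamma).\tag{4.6}$$

*Step 3: the variation of the weights.* The Neumann series of $R$ gives $\lambda(y)^T=\pi^T+\sum_{k\ge1}h^k\pi^TX_k$. Here $X_k$ is a fixed linear combination of products of at most $k$ factors from $\{P,C,C'\}$. The absolute values of its coefficients sum to at most $2^k$, because the series is majorized by $(1-h^2)/(1-2h)$. In particular,
$$\tfrac12\pi\le\lambda(y)\le\tfrac32\pi .\tag{4.7}$$

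Put $\Xi_{ij}=P_{ij}|\chi(y''_i,y''_j)-\chi_{ij}|$. Lemma 4.3 and (4.4) give $\pi^T\Xi Z''=O(h\Gamma)$. For $l\ge0$,
$$(P^lZ'')_i\le2Z_i''+2\sum_j(P^l)_{ij}(|y_i''|-|y_j''|)^2 .$$
The $\pi$-mean of the last sum is at most $l^2\mathcal E(y'')$, by the triangle inequality along $l$ steps of the stationary Markov chain with matrix $P$. Since $\pi^T\Xi\le2\pi^T$, it follows that $\pi^T\Xi P^lZ''=O((h+l^2)\Gamma)$.

In each product occurring in $X_k$, replace $y$ by $y''$ one factor at a time. The change in that factor is bounded in absolute value by $\Xi$, and every other factor by $P$. Hence
$$\big|(\lambda(y'')-\lambda(y))^TZ''\big|\le\sum_{k\ge1}(2h)^k\sum_{l=0}^{k-1}\pi^T\Xi P^lZ''=O(h^2\Gamma).\tag{4.8}$$

*Step 4: descent.* Let $\Phi(y)=\sum_i\lambda_i(y)y_i^2$. By (4.6) and (4.8), $\Phi(y'')-\Phi(y)\le-h\Gamma/2$ once $h$ is below an absolute constant. By (4.4) and (4.7),
$$\Phi(y'')\le\big(1-\tfrac23h(1-\theta)\big)\Phi(y).$$
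Thus $y(2m)$ decays geometrically, and by (3.3) so does $y(t)$. □

## 5. Counterexamples

In all examples we take $A=I-J$ and $b=2(I-J)\mathbf 1$, so that $x_*=\mathbf 1$. The orbits have the form $x(t)=\mathbf 1+e(t)$, with $e$ periodic and as small as we wish. They stay positive, so $|x(t)|=x(t)$ and $z^{(m)}-z_*=2e(2m)/\gamma$.

**Example 5.1.** Let $\alpha>1$ and $J=-\frac1\alpha\begin{pmatrix}0&1\\1&0\end{pmatrix}$. Use the block multisplitting of [12, Section 5] with two processors and $\Omega=D$. Then $L_k'=U_k''=O$, and the SMSMSOR method is (3.1) with $J_t$ replaced by $O$. The error obeys
$$(1+\alpha)e(t+1)=\big((1-\alpha)I+2\alpha J\big)e(t).$$
If $e(0)$ is a small nonzero multiple of $\mathbf 1$, then $e(t+1)=-e(t)$, and $z^{(m)}$ stays at a point other than $z_*$. Since $\alpha\rho(|J|)=1$, the bound of [12] is sharp over all triangular multisplittings.

**Example 5.2.** Consider Method 3.1 with $\alpha>2$ and $J=-\frac2\alpha\begin{pmatrix}0&1\\1&0\end{pmatrix}$. The first sweep reads
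$$\big((1+\alpha)I-\alpha L\big)y(0)=-2\alpha(I-J)e(0).$$
We can therefore choose a small $e(0)\ne0$ such that $y(0)$ is a multiple of $\mathbf 1$. Since $S_1=I$ and $-\frac\alpha2J\mathbf 1=\mathbf 1$, equation (3.3) gives $y(1)=y(0)$, that is, $x(2)=x(0)$. Hence the method is not convergent, and $\rho_*(\alpha)\le2/\alpha$.

For $\alpha$ near $1$ we use long cycles. Cyclic matrices also serve as test cases for linear SSOR; see [10]. The particular feature here is the ordering. Along the cycle, the entries lie alternately below and above the diagonal, except that the side is repeated once after every $k$ entries.

Define
$$M=\frac{1+c}2\begin{pmatrix}1&-c\\c&1\end{pmatrix}^{-1}\begin{pmatrix}1&1\\0&2\end{pmatrix}
=\frac{\alpha}{2(1+\alpha^2)}\begin{pmatrix}\alpha+1&3\alpha-1\\1-\alpha&\alpha+3\end{pmatrix},\qquad Q=\begin{pmatrix}0&-1\\1&0\end{pmatrix}.$$
Put $\delta=\det M=\alpha^2/(1+\alpha^2)$ and $\tau_k=\operatorname{tr}(QM^k)$.

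**Lemma 5.1.** *Suppose $k\ge2$ and $\tau_k>1+\delta^k$, and let $\mu>1$ be the larger root of $\mu^2-\tau_k\mu+\delta^k=0$. Then there is an $M$-matrix of order $4k$ with $\rho(|J|)=\mu^{-1/k}$ on which Method 3.1 has an orbit $z^{(m)}$ of exact period two.*

*Proof.* Let $r=\mu^{-1/k}<1$. Choose a small real vector $\xi\ne0$ with $Q(rM)^k\xi=\xi$. For $j=ak+l$ with $0\le a\le3$ and $0\le l<k$, put
$$t_j=j-a,\qquad\xi_j=(rM)^l\xi .$$
Arrange $1,\dots,4k$ in a cycle $i_0,i_1,\dots,i_{4k}=i_0$ such that $i_j<i_{j+1}$ exactly when $t_j$ is even. This is possible: both parities occur, so the prescribed inequalities contain no directed cycle.

Set $J_{i_{j+1},i_j}=r$ for each $j$, and let all other entries vanish. Then $J$ is $r$ times a permutation matrix. So $A$ is an $M$-matrix with $\rho(|J|)=r$.

Define $e$ by $e(t+2)=-e(t)$ and $(e_{i_j}(t_j),e_{i_j}(t_j+1))^T=\xi_j$. Fix $j$, and write $t=t_j$, $f=e_{i_j}$ and $g=e_{i_{j+1}}$. Since $\nu(i_{j+1},i_j)\equiv t$, row $i_{j+1}$ of (3.2) holds at all times if and only if
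$$g(t+1)-cg(t+2)=\tfrac12r(1+c)\big(f(t)+f(t+1)\big),$$
$$g(t+2)+cg(t+1)=r(1+c)f(t+1).$$
These equations say that $(g(t+1),g(t+2))^T=rM\xi_j$.

For $l<k-1$ this holds because $t_{j+1}=t_j+1$. For $l=k-1$ we have $t_{j+1}\equiv t_j\pmod 4$ and $\xi_{j+1}=\xi$, with indices read modulo $4k$. Hence
$$(g(t+1),g(t+2))^T=Q^{-1}\xi=(rM)^k\xi=rM\xi_j .$$
So $\mathbf 1+e(t)$ is an orbit. We have $e(0)\ne0$, since otherwise the orbit would be constant. Finally, $e(2m)=(-1)^me(0)$. □

**Theorem 5.1.** *For every $\alpha>1$ there is an $M$-matrix on which Method 3.1 has an orbit of exact period two. Moreover, with $\Lambda=\log_2(1/\varepsilon)$, as $\varepsilon\to0^+$,*
$$\rho_*(1+\varepsilon)=1-\frac{3\varepsilon}\Lambda\Big(1+O\Big(\frac{\log\Lambda}\Lambda\Big)\Big).\tag{5.1}$$
*The upper bound in (5.1) is given by $M$-matrices of order $O(\Lambda)$ with one off-diagonal entry in each row.*

*Proof.* We have $\tau_0=0$, $\tau_1=(1-\delta)\alpha(2\alpha-1)$ and $\operatorname{tr}M=1+\delta-(1-\delta)\varepsilon^2$. Summing the Cayley–Hamilton recurrence $\tau_{j+1}=(\operatorname{tr}M)\tau_j-\delta\tau_{j-1}$ gives
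$$\tau_{j+1}=\delta\tau_j+(1-\delta)\Big[1+3\varepsilon+2\varepsilon^2-\varepsilon^2\sum_{i=1}^j\tau_i\Big].\tag{5.2}$$

We first find $k\ge2$ with $\tau_k>1+\delta^k$. For $\alpha\ge3/2$ we can take $k=2$, because
$$(1+\alpha^2)^2(\tau_2-1-\delta^2)=3\alpha^3-4\alpha^2-1>0 .$$

For $\alpha<3/2$, let $K=\lfloor2/\varepsilon\rfloor\ge4$. Note that $\tau_1<1+\delta$, and suppose that $\tau_j\le1+\delta^j$ for all $j\le K$. Since $\sum_{i\ge1}\delta^i=\alpha^2<9/4$, the bracket in (5.2) is at least $1+\beta(\varepsilon)$ for $j<K$, where
$$\beta(s)=3s-(K-\tfrac34)s^2 .$$
The function $\beta$ is concave, and $\varepsilon\in[2/(K+1),2/K]$. Hence
$$\beta(\varepsilon)\ge\min\Big\{\frac{2K+9}{(K+1)^2},\frac{2K+3}{K^2}\Big\}\ge\frac2{K-1}.$$
Also $\delta<0.7$, so $K\delta^K<1$. Now (5.2) gives
$$\tau_K\ge(1-\delta^K)\frac{K+1}{K-1}>1+\delta^K,$$
a contradiction. Lemma 5.1 therefore proves the first assertion.

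As $\varepsilon\to0$, take $k=\lceil\Lambda+\log_2\Lambda\rceil$. Since $\delta=\frac12+O(\varepsilon)$, we have $\delta^k=O(\varepsilon/\Lambda)$. Since $\|M\|_\infty\le\alpha$, we have $\tau_i=O(1)$ for $i\le k$. By (5.2),
$$\tau_k=(1-\delta^k)(1+3\varepsilon)+O(k\varepsilon^2)=1+3\varepsilon+O(\varepsilon/\Lambda).$$
Thus Lemma 5.1 applies for small $\varepsilon$, with $\mu=\tau_k-\delta^k/\mu=1+3\varepsilon+O(\varepsilon/\Lambda)$. The inequality $\rho_*(1+\varepsilon)\le\mu^{-1/k}$ is the upper bound in (5.1). Theorem 4.2 is the lower bound. □

**Corollary 5.1.** *For Method 3.1, the statements (1.1)–(1.3) hold, with $\rho_0=1/\alpha_0$.*

*Proof.* The range $\alpha<1/\rho$ is covered by [12]. Theorem 4.1 and Example 5.2 then give (1.1). If $\rho\le1/\alpha_0$, Theorem 4.3 covers $1/\rho\le\alpha<2/\rho$, which gives (1.3).

The function $3\varepsilon/\log_2(1/\varepsilon)$ is increasing on $(0,1)$. For fixed $a>0$, its value at $\varepsilon=a(1-\rho)\log_2\frac1{1-\rho}$ is $(3a+o(1))(1-\rho)$ as $\rho\to1$. Taking $a<1/3$ and $a>1/3$ in (5.1) gives (1.2). □

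Table 5.1 evaluates the explicit bounds. Its first two upper bounds come from Lemma 5.1 with $k=3$, and the others from Example 5.2.

Table 5.1: Bounds on $\rho_*(\alpha)$, Rounded Outward.

| $\alpha$ | 1.5 | 2 | 3 | 5 | 10 |
|---|---|---|---|---|---|
| Lower bound $1/\alpha$ of [12] | 0.666 | 0.500 | 0.333 | 0.200 | 0.100 |
| Lower bound of Theorem 4.1 | 0.689 | 0.654 | 0.544 | 0.370 | 0.196 |
| Upper bound | 0.863 | 0.818 | 0.667 | 0.400 | 0.200 |

## 6. Concluding Remarks

(1) The convergence theorems are proved for the SOR method with complete sweeps and $\Omega=D$. This case is admitted by [12, Theorem 4.4], so the counterexamples limit every extension of that theorem which retains it. In particular, no fixed $\alpha>1$ is safe for all $M$-matrices.

(2) The matrix in Example 5.1 of [12] has $\rho(|J|)=\frac12\cos\frac\pi{n_o+1}$, where $n_o$ is its block size. For the sizes tested there, $1/\rho<2.001$, while the best parameters found on one processor lie between $2.6$ and $2.9$. Theorem 4.1 extends the guaranteed range on one processor to $\alpha\le3.4$, which covers these values.

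(3) We have not computed $\alpha_0$. The exact value of $\rho_*(\alpha)$ for fixed $1<\alpha<\alpha_0$ also remains open.
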